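\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Uniform tracking for the k-FORQ/MCH equation by a localized force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93C20, 49J20, 37K10}
\keywords{Tracking controllability, k-FORQ/MCH equation, Lie brackets, Squared eigenfunctions, Optimal control.}

\begin{abstract}
We study the k-FORQ/MCH equation on a circle, with or without viscosity, for smooth initial data and a force supported in an arbitrarily short arc. For $k>0$ we prove that the momentum outside the arc can be made to follow any continuous motion issuing from its initial value, with any prescribed accuracy and at every instant. For $k\le0$ the same holds for motions that avoid the values $\pm\sqrt{-k/2}$, and this restriction cannot be dropped. The force acts at a distance through two scalar inputs, whose Lie brackets we compute from a zero curvature identity. We also show that on the whole circle every target can be approached in $L^p(0,T;L^2)$ for $1\le p<2$. For $p=2$, which gives the usual cost functional, a target can be approached only if it solves the equation outside the arc.
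\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the k-FORQ/MCH equation with viscosity $\epsilon\ge0$,
\begin{equation}\label{1-1}
y_t-\epsilon y_{xx}+\big((u^2-u_x^2)y\big)_x+ku_x=0,\qquad y=u-u_{xx},\qquad k\in\R .
\end{equation}
Here $u$ is the velocity and $y$ is the momentum. The inviscid equation is integrable. It goes back to Fokas \cite{Fo}, Fuchssteiner \cite{Fu}, Olver and Rosenau \cite{OR} and Qiao \cite{Qi}, and is a cubic relative of the Camassa--Holm (CH) equation \cite{CH}
\[
y_t+uy_x+2u_xy=0,\qquad y=u-u_{xx}.
\]
Its peakons and its wave breaking were studied by Gui, Liu, Olver and Qu \cite{GLOQ}.

Several control problems for peakon equations have been investigated. Tian, Shen and Ding \cite{TSD} treated the optimal control of the viscous CH equation. Glass \cite{Gl} proved exact controllability and stabilization of the CH equation by a localized force. Chowdhury, Dutta and Mondal \cite{CDM} obtained its approximate controllability by a finite-dimensional force. For \eqref{1-1} with $\epsilon>0$, Wang and Zhang \cite{WZ} posed the problem of making $y$ match a desired state $z_d(x,t)$ by a force confined to a subdomain. They studied the existence of optimal controls and optimality conditions. This leaves open how well $z_d$ can be matched at all. Controllability at a final time does not answer the question, because $z_d$ prescribes a whole motion.

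Problems of this type are known as tracking problems. For linear parabolic equations one can track boundary fluxes or moving point observations \cite{BZ,ABM}. For systems with quadratic nonlinearities, Nersesyan \cite{Ne} and Rissel and Tucsnak \cite{RT} track the full state in norms that are weak in time. Glass, Kolumb\'an and Sueur \cite{GKS} track finitely many rigid bodies in a fluid by a remote control. One does not expect to track a whole profile, at every instant, in a region where no force acts, since the equation must hold there. Dipierro, Savin and Valdinoci \cite{DSV} showed that the fractional heat equation does have this flexibility. In their case the exterior data act on the region through an operator of infinite rank. In \eqref{1-1} the corresponding operator has rank two.

Our main purpose is to show that for \eqref{1-1} rank two is enough. We work on a circle, with smooth initial data and any $\epsilon\ge0$. The force is supported in an open arc, and $I$ denotes the complement of that arc. The results are the following.

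\begin{enumerate}
\item Let $z_d$ be a continuous motion on $I$ that starts from the initial momentum and along which $2z_d^2+k$ does not vanish. Then a smooth force keeps $y$ as close to $z_d$ as we wish, uniformly on $I$ and for all times (Theorem \ref{thm5.1}). There is no smallness assumption, and for $k>0$ the condition on $2z_d^2+k$ is void.
\item For $k\le0$ that condition cannot be dropped (Theorem \ref{thm6.1}). Consequently, \emph{the momenta of the smooth solutions of \eqref{1-1} on a rectangle are dense in the continuous functions if and only if $k>0$} (Corollary \ref{cor6.1}).
\item On the whole circle, every target can be approached in $L^p(0,T;L^2)$ when $1\le p<2$. When $p=2$, one of the two observations treated in \cite{WZ}, only targets that solve \eqref{1-1} on $I$ can be approached (Theorem \ref{thm7.1}).
\end{enumerate}

We know of no earlier result like (1) for a peakon equation. It concerns the momentum on $I$ only. The force, the velocity and the momentum inside the arc may become large, and we do not estimate them. On a bounded interval, the setting of \cite{WZ}, the result holds between two control patches (Remark \ref{rem5.2}) and fails next to a wall where $u=0$ (Proposition \ref{prop6.1}).

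The main difficulty is to produce infinitely many directions of motion from two scalar inputs. The inputs define two vector fields on the space of momenta. For the CH equation the analogous fields generate a Lie algebra of dimension three. For \eqref{1-1} their first bracket is the inviscid equation itself. Their further brackets give all the Taylor coefficients, in the spectral parameter, of the squared eigenfunctions, and we prove that these are complete.

Several tools are borrowed. Realizing Lie brackets in a PDE by large, fast controls is the idea of Agrachev and Sarychev \cite{AS}. Completeness of squared eigenfunctions goes back to Borg \cite{Bo} and Kaup \cite{Ka}. Infinite-dimensional Chow--Rashevskii theorems are found in \cite{DS,KM,Ar}. The case $p<2$ uses the return method of Coron \cite{Co}, as does \cite{Gl}.

The plan of the paper is the following. Section 2 reduces the problem to a system with two inputs, and Section 3 constructs its trajectories. In Section 4 we study the Lie algebra. Section 5 proves the tracking theorem, and Section 6 gives the obstructions. Section 7 returns to the optimal control problem.

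\section{Preliminaries}

\subsection{Notations}
Let $\Omega=\R/\ell\mathbb Z$ and $I=[0,L]$ with $0<L<\ell$. The control arc is $\Omega\setminus I$, and $Q_0=(\Omega\setminus I)\times(0,T)$. We put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and
\[
W(V)=\{y\in L^2(0,T;V):\ y_t\in L^2(0,T;V')\}\subset C([0,T];H).
\]
The norm of $C^n(I)$ is written $\|\cdot\|_n$. Smooth means $C^\infty$ up to the boundary. Throughout,
\[
\kappa=k/2,\qquad U=u^2-u_x^2,\qquad\text{so that }U_x=2u_xy .
\]

Fix a compact interval $K$ of length less than $\ell$ that contains $I$ in its interior. By Seeley's theorem \cite{Se} there is a linear operator $\mathcal E$ that extends smooth functions on $I$ to smooth functions supported in $K$, and that is bounded in the $C^n$ norm for each $n\ge0$. Functions supported in $K$ are also regarded as functions on $\Omega$.

\subsection{Formulation of the control problem}
Let $B$ denote extension by zero from the control arc to $\Omega$. The control system is
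\begin{equation}\label{2-1}
y_t-\epsilon y_{xx}+(Uy)_x+ku_x=B\omega,\qquad u=(1-\partial_x^2)^{-1}y,\qquad y(0)=y_0 .
\end{equation}
For $\omega\in L^2(Q_0)$, a \emph{weak solution} is a function $y\in W(V)$ that satisfies \eqref{2-1} in the sense of distributions.

There is at most one weak solution. Indeed, if $y_1,y_2$ are two of them, then $\|U_{1,x}\|_{L^\infty}\le C\|y_1\|_V$ and $\|U_1-U_2\|_V\le C\|y_1-y_2\|_H$, where $C$ depends on their norms in $C([0,T];H)$. Testing the difference of the equations with $y_1-y_2$ gives
\[
\frac d{dt}\|y_1-y_2\|_H^2\le C(1+\|y_1\|_V+\|y_2\|_V)\|y_1-y_2\|_H^2,
\]
and Gronwall's inequality applies. Hence each smooth solution constructed below is the only state that its control produces.

For a normed space $S$ of observations, the cost functional of \cite{WZ} takes the form
\begin{equation}\label{2-2}
J_\delta(y,\omega)=\frac12\|y-z_d\|_S^2+\frac\delta2\|\omega\|^2_{L^2(Q_0)} .
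\end{equation}

\subsection{Reduction to two inputs}
For a function $y$ on an interval containing $0$, let
\[
\phi_\pm(x)=\int_0^xe^{\pm x'}y(x')\,dx' .
\]
The solutions of $u-u_{xx}=y$ on that interval are
\begin{equation}\label{2-3}
u=\tfrac12e^{-x}(\phi_++b)-\tfrac12e^{x}(\phi_-+a),\qquad a,b\in\R .
\end{equation}
They satisfy $u+u_x=-e^x(\phi_-+a)$ and $u-u_x=e^{-x}(\phi_++b)$. We call $a=-(u+u_x)|_{x=0}$ and $b=(u-u_x)|_{x=0}$ the \emph{inputs} of $u$. Since $U=-(\phi_-+a)(\phi_++b)$, equation \eqref{1-1} on $I$ is equivalent to
\begin{equation}\label{2-4}
y_t=\epsilon y_{xx}+X_0(y)+a(t)X_+(y)+b(t)X_-(y)+a(t)b(t)\,y_x,
\end{equation}
where
\[
X_\pm(y)=\phi_\pm y_x+(y^2+\kappa)e^{\pm x},\qquad
X_0(y)=\phi_+\phi_-y_x+(y^2+\kappa)(e^x\phi_-+e^{-x}\phi_+).
\]

\begin{definition}
A \emph{local trajectory} on a time interval is a triple of smooth functions $y(x,t)$, $a(t)$, $b(t)$ that satisfies \eqref{2-4} for $x\in I$. No boundary condition is imposed.
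\end{definition}

Local trajectories on adjacent time intervals can be joined if the values of $y$ agree at the common time and the inputs join smoothly. Smoothness of $y$ in time then follows from \eqref{2-4} by induction. The next lemma says that every local trajectory is produced by a force in the control arc.

\begin{lemma}\label{lem2.1}
Let $u^*(x,t)$ be a smooth function of $x\in\Omega$ and $t$, with momentum $y^*$ and inputs $a^*,b^*$. Let $(y,a,b)$ be a local trajectory that equals $(y^*|_I,a^*,b^*)$ at $t=0$. Then $y$ extends to a smooth solution $\tilde y$ of \eqref{2-1} with $y_0=y^*(0)$ and with $B\omega$ smooth. At each time,
\begin{equation}\label{2-5}
\|\tilde y-y^*\|_{C(\Omega)}\le C\big(\|y-y^*\|_0+|a-a^*|+|b-b^*|\big),
\end{equation}
where $C$ depends only on $L$ and $\mathcal E$.
\end{lemma}

\begin{proof}
Define $u$ by \eqref{2-3}, and set $\tilde u=u^*+\mathcal E(u-u^*|_I)$ and $\tilde y=\tilde u-\tilde u_{xx}$. The left side of \eqref{2-1}, evaluated at $\tilde u$, is smooth and vanishes on $I$. We take it as $B\omega$. Clearly $\tilde u(0)=u^*(0)$. By \eqref{2-3}, the right side of \eqref{2-5} bounds $\|u-u^*\|_2$, and \eqref{2-5} follows.
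\end{proof}

\section{Existence and stability of local trajectories}

For $c=(c_0,c_1,c_2,c_3)\in\R^4$ we write
\[
N_c(y)=c_0X_0(y)+c_1X_+(y)+c_2X_-(y)+c_3y_x .
\]
When a time interval of length $\tau$ is rescaled to $[0,1]$, equation \eqref{2-4} becomes
\begin{equation}\label{3-1}
y_t=\nu y_{xx}+N_{c(t)}(y)\quad\text{on }I\times[0,1],
\end{equation}
with
\begin{equation}\label{3-2}
\nu=\epsilon\tau,\qquad c=\tau\,(1,a,b,ab).
\end{equation}

\begin{lemma}\label{lem3.1}
For every $n\ge1$ and $M>0$ there are $D_0,C>0$ with the following property. Let $\bar y$ and $\bar c$ be smooth and satisfy
\[
\bar y_t=N_{\bar c(t)}(\bar y)\ \text{ on }I\times[0,1],\qquad \sup_t|\bar c(t)|+\sup_t\|\bar y(t)\|_{n+3}\le M .
\]
Let $\nu\ge0$, and let $c(t)$ and $y^0(x)$ be smooth with
\[
D:=\nu+\sup_t|c(t)-\bar c(t)|+\|y^0-\bar y(0)\|_{n+1}\le D_0 .
\]
Then \eqref{3-1} has a smooth solution with $y(0)=y^0$ and $\sup_t\|y(t)-\bar y(t)\|_n\le CD$.
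\end{lemma}

\begin{proof}
Extend $\bar y$ by $\mathcal E$. Let $\chi$ be smooth, supported in the interior of $K$ and equal to $1$ on $I$. We solve on $\Omega$ the problem
\begin{equation}\label{3-3}
\zeta_t=\nu\zeta_{xx}+\chi\,[N_c(\bar y+\zeta)-N_c(\bar y)]+f,\qquad \zeta(0)=\mathcal E(y^0-\bar y(0)),
\end{equation}
where $f=\chi\,[\nu\bar y_{xx}+N_{c-\bar c}(\bar y)]$ and the operators $N_c$ are evaluated on the interval $K$. The restriction of $N_c(y)$ to $I$ depends only on $y|_I$. Hence $y=\bar y+\zeta$ will solve \eqref{3-1}. If $D\le1$, the $H^{n+1}(\Omega)$ norms of $\zeta(0)$ and $f(t)$ are at most $CD$.

The nonlinear term of \eqref{3-3} equals $\mathcal P\zeta_x+\mathcal G$. Here
\[
\mathcal P=\chi\,(c_0\phi_+\phi_-+c_1\phi_++c_2\phi_-+c_3)
\]
is evaluated at $\bar y+\zeta$. The term $\mathcal G$ is a polynomial in $\zeta$ and $\int_0^xe^{\pm x'}\zeta\,dx'$ with smooth coefficients and no constant term. As long as $\|\zeta\|_{H^2}\le1$, the usual product and commutator inequalities give, for $j\ge2$,
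\begin{gather*}
\|\mathcal P\|_{H^j}\le C_j(1+\|\zeta\|_{H^j}),\qquad \|\mathcal G\|_{H^j}\le C_j\|\zeta\|_{H^j},\\
|(\mathcal P\zeta_x,\zeta)_{H^j}|\le C_j\big(\|\mathcal P_x\|_{L^\infty}\|\zeta\|_{H^j}+\|\mathcal P\|_{H^j}\|\zeta_x\|_{L^\infty}\big)\|\zeta\|_{H^j}.
\end{gather*}
The constants depend on $c$ and $\bar y$ only through $\sup|c|$ and $\sup_t\|\bar y\|_{j+1}$. The viscous term has a good sign, so
\begin{equation}\label{3-4}
\frac d{dt}\|\zeta\|_{H^j}^2\le C_j\|\zeta\|_{H^j}^2+\|f\|_{H^j}^2 .
\end{equation}

We use the Galerkin method with trigonometric polynomials. The projections are orthogonal in every $H^j$, so the approximate solutions also satisfy \eqref{3-4}. Take first $j=n+1$. If $D_0$ is small, Gronwall's inequality and continuity show that they exist on $[0,1]$ and satisfy $\|\zeta\|_{H^{n+1}}\le CD<1$. Then \eqref{3-4} bounds them in every $H^j$, and the equation bounds their time derivatives. A subsequence converges in $C([0,1];H^j)$ for all $j$ to a solution of \eqref{3-3}, which is therefore smooth. The embedding $H^{n+1}\subset C^n$ gives the estimate.
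\end{proof}

Taking $\bar c=0$ and $\bar y=z$, and using \eqref{3-2}, we see that bounded inputs move the state little in a short time.

\begin{corollary}\label{cor3.1}
For every $m\ge1$ and $M,\eta>0$ there is $\rho>0$ with the following property. Let $z,y^0\in C^\infty(I)$ satisfy $\|z\|_{m+3}\le M$ and $\|y^0-z\|_{m+1}\le\rho$. Let $a,b$ be smooth and bounded by $M$ on a time interval of length at most $\rho$. Then there is a local trajectory with these inputs that starts at $y^0$ and satisfies $\|y(t)-z\|_m<\eta$ throughout.
\end{corollary}

\section{The Lie algebra generated by the two inputs}

The fields $X_\pm$ lose a derivative. They become smooth vector fields in the coordinate $s$ defined by $ds=|y^2+\kappa|^{1/2}dx$. This is the reciprocal coordinate of the soliton theory of \eqref{1-1}; see \cite{Ma}.

Let $R$ be a connected component of $\{r\in\R:r^2+\kappa\ne0\}$. Let $\Theta$ be a primitive of $(r^2+\kappa)^{-1}$ on $R$, let $Y:\Theta(R)\to R$ be its inverse, and put $g=|Y^2+\kappa|^{-1/2}$. Then
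\begin{equation}\label{4-1}
Y'=Y^2+\kappa,\qquad g'=-Yg,\qquad (Yg)'=\kappa g .
\end{equation}
For instance, $k=2$ gives $Y=\tan$ and $g=\cos$.

Fix $n\ge1$ and $s_*>0$. Let $\mathcal O$ be the open subset of $C^n([0,s_*])$ that consists of the functions with values in $\Theta(R)$. For $\theta\in\mathcal O$ we define
\[
x_\theta(s)=\int_0^sg(\theta(s'))\,ds',\qquad y_\theta=Y\circ\theta\circ x_\theta^{-1},\qquad \xi_\pm(\theta)=e^{\pm x_\theta}.
\]
The maps $\xi_\pm$ are $C^\infty$ vector fields on $\mathcal O$, and they represent $X_\pm$. Indeed, let $\theta_t=\xi_\pm(\theta)$ and $y=y_\theta$. By \eqref{4-1},
\[
\partial_tx_\theta=-\int_0^s(Yg)(\theta)\,e^{\pm x_\theta}\,ds'=-\phi_\pm(x_\theta).
\]
Differentiating $y(x_\theta,t)=Y(\theta)$ in $t$, we get $y_t-\phi_\pm y_x=(y^2+\kappa)e^{\pm x}$. Thus
\begin{equation}\label{4-2}
\theta_t=\xi_\pm(\theta)\quad\text{implies}\quad \partial_ty_\theta=X_\pm(y_\theta).
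\end{equation}

Let $\mathcal L$ be the real Lie algebra generated by $\xi_+$ and $\xi_-$, with the bracket $[Z_1,Z_2]=DZ_2\,Z_1-DZ_1\,Z_2$. The formula for $\partial_tx_\theta$ shows that $[\xi_+,\xi_-]=e^{x}\phi_-+e^{-x}\phi_+$, which corresponds to $X_0$. To find the higher brackets we introduce a parameter $\mu\in\mathbb C$ and the matrices
\[
A_0=\begin{pmatrix}0&1&0\\1-\kappa\mu&0&0\\0&0&0\end{pmatrix},\qquad
A_1=\begin{pmatrix}0&0&-\mu\\0&0&0\\1&0&0\end{pmatrix}.
\]
Let $\Phi$ be the solution of
\begin{equation}\label{4-3}
\Phi_s=A\Phi,\qquad \Phi(0)=\mathrm{Id},\qquad A=g(\theta)A_0+(Yg)(\theta)A_1 .
\end{equation}
This system plays the role of the squared eigenfunction equation, but we use no result of integrable theory. As an element of $C^n$, the matrix $\Phi$ is smooth in $(\theta,\mu)$ and entire in $\mu$. Denote its first row by $h=(h_1,h_2,h_3)$, and expand $h_j=\sum_{i\ge0}\mu^ih_{j,i}$. Each $h_{j,i}$ is a smooth vector field on $\mathcal O$, and
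\begin{equation}\label{4-4}
h_{1,0}=\cosh x_\theta,\qquad h_{2,0}=\sinh x_\theta,\qquad h_{3,0}=0 .
\end{equation}

\begin{lemma}\label{lem4.1}
All the fields $h_{j,i}$ belong to $\mathcal L$.
\end{lemma}

\begin{proof}
For real $\mu\ne0$ let
\[
\Gamma_\pm=\begin{pmatrix}0&0&\mp1\\0&0&\kappa\mu-1\\ \pm\mu^{-1}&-\mu^{-1}&0\end{pmatrix}.
\]
Matrix multiplication gives
\[
\Gamma_\pm A_1-A_1\Gamma_\pm=-A_0,\qquad \Gamma_\pm A_0-A_0\Gamma_\pm\pm\Gamma_\pm=\kappa A_1 .
\]
Let a dot denote the derivative with respect to $\theta$ in the direction $\xi_\pm$. From these identities, \eqref{4-1} and $\partial_s\xi_\pm=\pm g\xi_\pm$, we obtain the zero curvature identity
\[
\dot A=\xi_\pm\,g\,(\kappa A_1-YA_0)=\partial_s(\xi_\pm\Gamma_\pm)+\xi_\pm(\Gamma_\pm A-A\Gamma_\pm).
\]
It shows that $\dot\Phi-\xi_\pm\Gamma_\pm\Phi$ solves the differential equation in \eqref{4-3}. Its value at $s=0$ is $-\Gamma_\pm$. Hence $\dot\Phi=\xi_\pm\Gamma_\pm\Phi-\Phi\Gamma_\pm$. If $(w_1,w_2,w_3)$ denotes the third row of $\Phi$, the first row of this identity reads
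\begin{equation}\label{4-5}
Dh_j\,\xi_\pm=\mp\xi_\pm w_j-(h\Gamma_\pm)_j .
\end{equation}
On the other hand, $\partial_sw_j=(Yg)(\theta)h_j$ and $w_j(0)=\delta_{j3}$. Therefore
\begin{equation}\label{4-6}
D\xi_\pm\,h_j=\pm\xi_\pm\int_0^sg'(\theta)h_j\,ds'=\mp\xi_\pm(w_j-\delta_{j3}).
\end{equation}
When we subtract \eqref{4-6} from \eqref{4-5}, the terms containing $w_j$ cancel. For $j=2,3$ we find
\[
[\xi_\pm,h_2]=\mu^{-1}h_3,\qquad [\xi_\pm,h_3]=\pm h_1+(1-\kappa\mu)h_2\mp\xi_\pm .
\]
Comparing powers of $\mu$, we have for $i\ge0$
\[
h_{3,i+1}=[\xi_+,h_{2,i}],\qquad h_{2,i+1}\pm h_{1,i+1}=[\xi_\pm,h_{3,i+1}]+\kappa h_{2,i}.
\]
The lemma follows by induction from \eqref{4-4}.
\end{proof}

\begin{theorem}\label{thm4.1}
For every $\theta\in\mathcal O$, the space $\{Z(\theta):Z\in\mathcal L\}$ is dense in $C^n([0,s_*])$.
\end{theorem}

\begin{proof}
The map $x_\theta$ is a $C^{n+1}$ diffeomorphism onto an interval $[0,l]$, so we may work in the variable $x$. Write $y=y_\theta\in C^n([0,l])$, and let $\mathcal D$ be the real span of the functions $h_{j,i}$. By Lemma \ref{lem4.1}, it suffices to show that $\mathcal D$ is dense in $C^n([0,l])$. The columns of $\Phi$ form a basis of solutions of
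\begin{equation}\label{4-7}
q'=p-\mu yw,\qquad p'=(1-\kappa\mu)q,\qquad w'=yq .
\end{equation}
In this proof $\|\cdot\|$ is the norm of $L^2(0,l)$.

Step 1. Let $\gamma\in L^2(0,l)$ be real and orthogonal to $\mathcal D$. Then $\int_0^l\gamma q\,dx=0$ for every $\mu\in\mathbb C$ and every solution $(q,p,w)$ of \eqref{4-7}. Let $(\psi,r)$ solve the initial value problem
\begin{equation}\label{4-8}
\psi''-\psi+\mu\big[(y^2+\kappa)\psi-yr\big]=\gamma,\qquad r'=y'\psi,
\end{equation}
with $\psi(0)=\psi'(0)=r(0)=0$. The map $\mu\mapsto\psi\in L^2(0,l)$ is entire, and $\|\psi\|\le Ce^{C|\mu|}$ by Gronwall's inequality. Since $(y\psi-r)'=y\psi'$, equations \eqref{4-7} and \eqref{4-8} give
\[
\frac d{dx}\big[\psi'q-\psi p+\mu(y\psi-r)w\big]=\gamma q .
\]
We integrate this for the solution with $(q,p,w)(l)=(0,1,0)$. It follows that $\psi(l)=0$ for every $\mu$.

Step 2. We deduce that $\gamma=0$. For $\Lambda>0$ put
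\[
v=e^{-\Lambda x}\psi,\qquad \tilde r=e^{-\Lambda x}r,\qquad P=\int_0^l|y^2+\kappa|\,|v|^2dx .
\]
The function $y^2+\kappa$ has a constant sign $\sigma$ and is bounded away from zero. Young's convolution inequality gives $\|\tilde r\|\le\Lambda^{-1}\|y'\|_{L^\infty}\|v\|$. We can therefore fix $\Lambda$, independently of $\mu$, so that $|\int y\tilde r\bar v|\le P/4$. Multiply the first equation in \eqref{4-8} by $e^{-2\Lambda x}\bar\psi$ and integrate. As $v(0)=v(l)=0$, we get
\[
\|v'\|^2-\sigma\mu P=2\Lambda\int v'\bar v+(\Lambda^2-1)\|v\|^2-\mu\int y\tilde r\bar v-\int e^{-\Lambda x}\gamma\bar v .
\]
If $|\arg(\sigma\mu)|\ge\pi/3$, the left side has modulus at least $\frac12(\|v'\|^2+|\mu|P)$. Using $2\Lambda\|v'\|\|v\|\le\frac12\|v'\|^2+2\Lambda^2\|v\|^2$, we obtain
\[
\tfrac14|\mu|P\le(3\Lambda^2+1)\|v\|^2+\|\gamma\|\,\|v\| .
\]
Hence $\|\psi\|\le C/|\mu|$ for all large $\mu$ outside a sector of opening $2\pi/3$. This opening is less than $\pi$ and $\psi$ has exponential type, so the Phragm\'en--Lindel\"of theorem shows that $\psi$ is bounded in the sector as well. By Liouville's theorem $\psi$ does not depend on $\mu$, and so it is zero. Thus $\gamma=0$, and $\mathcal D$ is dense in $L^2(0,l)$.

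Step 3. We pass to $C^n$. The operator
\[
\mathcal Kq=(y^2+\kappa)q+y'\int_0^xyq\,dx'
\]
is a Volterra operator of the second kind. It is an automorphism of $L^2$, and of $C^d$ for $0\le d\le n-1$. By \eqref{4-7}, we have $\mathcal D\subset C^{n+1}$ and $h_j-h_j''=\mu(\mathcal Kh_j+\delta_{j3}y')$. So $\mathcal Kh_{j,i}=(1-\partial_x^2)h_{j,i+1}$, except for $(j,i)=(3,0)$, where $h_{3,0}=0$. Consequently
\[
\mathcal K\mathcal D\subset(1-\partial_x^2)\mathcal D .
\]
By \eqref{4-4}, $\mathcal D$ also contains the kernel of $1-\partial_x^2$. Density of $\mathcal D$ in $L^2$ therefore implies density in $H^2$, hence in $C^0$ and $C^1$. In the same way, density in $C^d$ with $d\le n-1$ implies density in $C^{d+2}$. The theorem follows by induction.
\end{proof}

\section{Uniform tracking problem}

We need a Chow--Rashevskii theorem in a Banach space. Statements of this kind are known \cite{DS,KM,Ar}. We include a proof, based on the invariance argument of Brezis \cite{Br} and on Ekeland's variational principle \cite{Ek}.

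\begin{lemma}\label{lem5.1}
Let $\mathcal F$ be a family of $C^\infty$ vector fields on a connected open subset $\mathcal U$ of a Banach space. Suppose that, at each point of $\mathcal U$, the values of the Lie algebra generated by $\mathcal F$ form a dense subspace. Then the points that can be reached from a given point by finitely many integral arcs of fields in $\pm\mathcal F$, all lying in $\mathcal U$, are dense in $\mathcal U$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the closure in $\mathcal U$ of the reachable set. Call a smooth field $Z$ admissible if its local flow $e^{tZ}$ preserves $\mathcal A$ for both signs of $t$. The fields in $\mathcal F$ are admissible, and so are constant multiples of admissible fields.

Let $Z_1,Z_2$ be admissible, and let $Z$ be $Z_1+Z_2$ or $[Z_1,Z_2]$. Accordingly let
\[
\Psi_\tau=e^{\tau Z_1}e^{\tau Z_2}\qquad\text{or}\qquad \Psi_\tau=e^{-\sqrt\tau Z_2}e^{-\sqrt\tau Z_1}e^{\sqrt\tau Z_2}e^{\sqrt\tau Z_1}.
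\]
Near a point $p\in\mathcal A$, these maps preserve $\mathcal A$, and $\Psi_\tau(q)=q+\tau Z(q)+O(\tau^{3/2})$ uniformly in $q$. Put $d(t)=\operatorname{dist}(e^{tZ}p,\mathcal A)$. Apply $\Psi_\tau$ to a point of $\mathcal A$ within $d(t)+\tau^2$ of $e^{tZ}p$. For small $t\ge0$ and $\tau>0$ this gives
\[
d(t+\tau)\le(1+C\tau)d(t)+C\tau^{3/2}.
\]
Hence $d(t)=0$ for small $t\ge0$. Since $\mathcal A$ is closed in $\mathcal U$, the whole forward orbit stays in $\mathcal A$. The same applies to $-Z$. So every field in the Lie algebra is admissible.

It remains to show that $\mathcal A$ is open. Let $p\in\mathcal A$, $\bar B(p,2r)\subset\mathcal U$ and $\|q-p\|<r$. Apply Ekeland's principle to $F=\|\cdot-q\|$ on the complete metric space $\mathcal A\cap\bar B(q,r)$. It yields a point $p^*$ of this space with $F(p^*)\le F(p)<r$ and
\[
F(p')\ge F(p^*)-\tfrac12\|p'-p^*\|\qquad\text{for all }p'\in\mathcal A\cap\bar B(q,r).
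\]
Suppose that $p^*\neq q$. Choose $Z$ in the Lie algebra with $\|Z(p^*)-(q-p^*)\|\le\frac14F(p^*)$. For small $t>0$ the point $p'=e^{tZ}p^*$ lies in $\mathcal A\cap\bar B(q,r)$, and
\[
F(p')\le(1-\tfrac34t)F(p^*)+o(t),\qquad \|p'-p^*\|\le\tfrac54tF(p^*)+o(t).
\]
This is a contradiction, as $\frac34>\frac58$. Thus $q\in\mathcal A$. By connectedness, $\mathcal A=\mathcal U$.
\end{proof}

Next we move the momentum quickly from one profile to another without leaving a given convex set. The interval $R$ is as in Section 4.

\begin{lemma}\label{lem5.2}
Let $n\ge1$, and let $\mathcal B$ be a convex open subset of $C^n(I)$ whose elements take values in $R$. Let $y^0,y^1\in\mathcal B$ be smooth, and let $\rho>0$. For every sufficiently small $\tau>0$ there is a local trajectory on $[0,\tau]$ with $a,b\in C_c^\infty(0,\tau)$ and
\[
y(0)=y^0,\qquad y(t)\in\mathcal B\ \text{ for all }t,\qquad \|y(\tau)-y^1\|_n<\rho .
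\]
\end{lemma}

\begin{proof}
Extend $y^0,y^1$ smoothly to $[0,\infty)$, with values in a compact subinterval of $R$. For $0\le\lambda\le1$ put
\[
y^\lambda=(1-\lambda)y^0+\lambda y^1,\qquad s_\lambda(x)=\int_0^x|(y^\lambda)^2+\kappa|^{1/2}dx' .
\]
Choose $s_*>\max_\lambda s_\lambda(L)$. The functions $\theta_\lambda=\Theta\circ y^\lambda\circ s_\lambda^{-1}$ form a continuous path in $\mathcal O$, with $x_{\theta_\lambda}=s_\lambda^{-1}$ and $y_{\theta_\lambda}=y^\lambda$.

On the open set where $x_\theta(s_*)>L$, the map $\theta\mapsto y_\theta|_I\in C^n(I)$ is continuous. Hence
\[
\{\theta\in\mathcal O:\ x_\theta(s_*)>L,\ y_\theta|_I\in\mathcal B\}
\]
is open. Let $\mathcal U$ be its component that contains the path $\theta_\lambda$. By Theorem \ref{thm4.1} and Lemma \ref{lem5.1}, finitely many integral arcs of $\pm\xi_+$ and $\pm\xi_-$ lead in $\mathcal U$ from $\theta_0$ to a point as close to $\theta_1$ as we wish. After reparametrizing the arcs, we have $\alpha,\beta\in C_c^\infty(0,1)$ with disjoint supports and a solution $\theta:[0,1]\to\mathcal U$ of
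\[
\theta_t=\alpha(t)\xi_+(\theta)+\beta(t)\xi_-(\theta),\qquad\theta(0)=\theta_0,
\]
such that $\|y_{\theta(1)}-y^1\|_n<\rho/2$. The function $\theta_0$ is smooth, and $\xi_\pm(\theta)$ has one more derivative in $s$ than $\theta$. By induction, $\theta$ is smooth in $(s,t)$.

By \eqref{4-2}, the function $\bar y(t)=y_{\theta(t)}|_I$ is a smooth solution of $\bar y_t=N_{\bar c}(\bar y)$ with $\bar c=(0,\alpha,\beta,0)$. It stays in a compact subset of $\mathcal B$. Now take
\[
a(t)=\tau^{-1}\alpha(t/\tau),\qquad b(t)=\tau^{-1}\beta(t/\tau).
\]
Since $ab=0$, formula \eqref{3-2} gives $c=(\tau,\alpha,\beta,0)$ and $\nu=\epsilon\tau$. Lemma \ref{lem3.1} provides a local trajectory with $y(0)=y^0$ and $\|y(t)-\bar y(t/\tau)\|_n\le C\tau$. For small $\tau$ it has the required properties.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm5.1}
Let $\epsilon\ge0$, $k\in\R$ and $y_0\in C^\infty(\Omega)$, and let $m\ge0$ be an integer. Let $z_d\in C([0,\infty);C^m(I))$ satisfy $z_d(0)=y_0|_I$ and
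\begin{equation}\label{5-1}
2z_d(x,t)^2+k\neq0\qquad\text{for all }x\in I,\ t\ge0 .
\end{equation}
Then for every continuous function $\eta:[0,\infty)\to(0,\infty)$ there is a control, with $B\omega$ smooth, such that \eqref{2-1} has a smooth solution on $\Omega\times[0,\infty)$ and
\[
\|y(t)-z_d(t)\|_{C^m(I)}<\eta(t)\qquad\text{for all }t\ge0 .
\]
If $k>0$, condition \eqref{5-1} holds for every $z_d$.
\end{theorem}

\begin{proof}
Step 1. By \eqref{5-1}, the values of $z_d$ lie in one component $R$. We decrease $\eta$ so that every function within distance $\eta(t)$ of $z_d(t)$ takes values in $R$. Approximate $z_d$ by smooth profiles at a sufficiently fine discrete set of times, keeping $z_d(0)$, and interpolate linearly in $t$. This gives a function $z$ with $z(0)=y_0|_I$ and $\|z(t)-z_d(t)\|_m<\eta(t)/2$, which is continuous with values in every $C^n(I)$. It suffices to track $z$ with tolerance $\eta/2$, which we rename $\eta$. We may now also assume that $m\ge1$.

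Step 2. Let $a_0,b_0$ be the inputs of $u_0=(1-\partial_x^2)^{-1}y_0$. On bounded time intervals, $\|z(t)\|_{m+3}$ is bounded and $\eta$ is bounded below. By Corollary \ref{cor3.1} we can choose times $0=t_0<t_1<\cdots$ tending to infinity and numbers $\rho_j>0$ such that, with $\eta_j=\eta(t_j)$, the following hold.
\begin{itemize}
\item[(A)] On $[t_j,t_{j+1}]$ we have $\|z(t)-z(t_j)\|_m<\eta_j/8$ and $\eta(t)>3\eta_j/4$.
\item[(B)] Let $y^0$ be smooth with $\|y^0-z(t_j)\|_{m+1}\le\rho_j$. On any subinterval of $[t_j,t_{j+1}]$, and for any smooth inputs bounded by $|a_0|+|b_0|$, there is a local trajectory that starts at $y^0$ and satisfies $\|y(t)-z(t_j)\|_m<\eta_j/8$.
\end{itemize}

Step 3. On $[0,t_1]$ we apply (B) with $y^0=z(0)$ and with inputs that start at $(a_0,b_0)$ and vanish near $t_1$. Suppose that the trajectory has been built up to $t_j$, with inputs that vanish near $t_j$ and with $\|y(t_j)-z(t_{j-1})\|_m<\eta_{j-1}/8$. By (A),
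\[
\|y(t_j)-z(t_j)\|_m<\eta_{j-1}/4<\eta_j/2 .
\]
We apply Lemma \ref{lem5.2} with $n=m+1$, $y^0=y(t_j)$, $y^1=z(t_j)$, $\rho=\rho_j$ and
\[
\mathcal B=\{v\in C^{m+1}(I):\|v-z(t_j)\|_m<\eta_j/2\}.
\]
This continues the trajectory to a time $t_j+\tau<t_{j+1}$. On $[t_j+\tau,t_{j+1}]$ we apply (B) with $a=b=0$, which restores the induction hypothesis. On all of $[t_j,t_{j+1}]$,
\[
\|y(t)-z(t)\|_m<\eta_j/2+\eta_j/8<\eta(t).
\]
We have obtained a local trajectory on $[0,\infty)$. Lemma \ref{lem2.1} with $u^*=u_0$ completes the proof.
\end{proof}

\begin{remark}
For $k>0$ the momentum on $I$ can thus be held near its initial profile forever, be made to undo the effect of viscosity, or be driven to any continuous profile at any prescribed rate. When $\epsilon=0$, the control also prevents wave breaking. A target given on $[0,T]$ is covered by extending it as a constant in time.
\end{remark}

\begin{remark}\label{rem5.2}
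The construction of the local trajectory involves no boundary condition. Suppose that $\Omega$ is an interval or the line, that $K$ lies in its interior, and that $u^*$ is a smooth solution of \eqref{1-1} on $\Omega\times[0,T]$ with any boundary conditions. Use this $u^*$ in Lemma \ref{lem2.1}. Then the conclusion of Theorem \ref{thm5.1} holds on $[0,T]$, with initial velocity $u^*(0)$. The force acts only in the two arbitrarily short intervals that form $K\setminus I$, and the solution equals $u^*$ outside $K$.
\end{remark}

\section{Necessary conditions for uniform tracking}

We first show that there are untrackable targets arbitrarily close to each value excluded by \eqref{5-1}.

\begin{theorem}\label{thm6.1}
Let $\epsilon\ge0$, $k\le0$ and $2y_c^2+k=0$. For $T,\beta>0$ let
\[
z_d(x,t)=y_c+\beta\Big(1-\frac{2t}T\sin\frac{\pi x}L\Big).
\]
Then every weak solution of \eqref{2-1}, for any control and any initial value, satisfies $\|y-z_d\|_{L^\infty(I\times(0,T))}\ge\beta$.
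\end{theorem}

\begin{proof}
Suppose that the norm is less than $\beta$. Then $v=\min(y-y_c,0)$, considered on $I$, vanishes at $t=0$ and near both ends of $I$. On $I$ the equation reads
\[
y_t-\epsilon y_{xx}+Uy_x+2u_x(y+y_c)(y-y_c)=0 .
\]
We test it with $v$ and use $U_x=2u_xy$. Since $y$ and $u_x$ are bounded on $I\times(0,T)$,
\[
\frac12\frac d{dt}\int_Iv^2dx\le-\int_Iu_x(y+2y_c)v^2dx\le C\int_Iv^2dx .
\]
Hence $v=0$, that is, $y\ge y_c$ on $I\times(0,T)$. As $z_d(L/2,T)=y_c-\beta$, this contradicts our supposition.
\end{proof}

\begin{corollary}\label{cor6.1}
Let $\epsilon\ge0$ and $L,T>0$. The momenta of the smooth solutions of \eqref{1-1} on $[0,L]\times[0,T]$ are dense in $C([0,L]\times[0,T])$ if and only if $k>0$.
\end{corollary}

\begin{proof}
Fix any $\ell>L$. For $k>0$, apply Theorem \ref{thm5.1} to smooth targets. For $k\le0$, extend the solutions by Lemma \ref{lem2.1} and apply Theorem \ref{thm6.1}.
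\end{proof}

For $k\le0$ we have not classified the trackable targets that meet a level $y_c$. Our second obstruction shows that the two inputs must be independent. A wall where $u=0$ ties them together.

\begin{proposition}\label{prop6.1}
Let $\epsilon\ge0$ and $k\in\R$. There are $T,\eta>0$ such that no smooth solution of \eqref{1-1} on $I\times[0,T]$ with $u(0,t)\equiv0$ satisfies $|y(x,t)-(x-t/T)|\le\eta$ everywhere.
\end{proposition}

\begin{proof}
Take $\varphi\in C_c^\infty(0,L)$ with $\varphi\ge0$ and $\int\varphi=1$. Choose $\eta\le\frac14$ with $\eta\|\varphi'\|_{L^1}\le\frac12$. A solution as in the statement has $a=b$ by \eqref{2-3}. It also satisfies $|y|\le L+2$ and $\int y_x\varphi\ge\frac12$. Testing \eqref{2-4} with $\varphi$ and integrating by parts, we find
\[
\frac d{dt}\int y\varphi\,dx\ge\frac12a^2-C(1+|a|)\ge-C_1,
\]
where $C_1>0$ does not depend on $T$. But $\int y\varphi$ decreases by at least $\frac12$ between $t=0$ and $t=T$. This is impossible if $T<1/(2C_1)$.
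\end{proof}

\section{Optimal control problem}

We now observe the momentum on the whole circle, including the control arc. The exponent $2$ in time turns out to be critical.

\begin{theorem}\label{thm7.1}
Let $\epsilon\ge0$, $k\in\R$ and $T>0$.

(1) Let $y_0\in C^\infty(\Omega)$ and $1\le p<2$. As the control varies, the smooth solutions of \eqref{2-1} form a dense subset of $L^p(0,T;H)$.

(2) Suppose that weak solutions $y^i$ of \eqref{2-1}, with arbitrary controls, converge to $y$ in $L^2(0,T;H)$. Let $u=(1-\partial_x^2)^{-1}y$. Then $Uy$ is locally integrable in $(0,L)\times(0,T)$, and \eqref{1-1} holds there in the sense of distributions.
\end{theorem}

\begin{proof}
(1) It suffices to approximate a function $z\in C^\infty(\Omega\times[0,T])$ with $z(0)=y_0$. Let $a^*,b^*$ be the inputs of $u^*=(1-\partial_x^2)^{-1}z$, and let $\eta>0$. Choose a finite partition of $[0,T]$ with the properties (A) and (B) from the proof of Theorem \ref{thm5.1}, for $m=1$, the constant tolerance $\eta$, and inputs bounded by $\max|a^*|+\max|b^*|$. These properties do not require \eqref{5-1}. We build a local trajectory and extend it to $\Omega$ by Lemma \ref{lem2.1}.

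On $[0,t_1]$ we apply (B) with the inputs $a^*,b^*$. Suppose that $y$ is known up to $t_j$. Choose $F\in C^\infty([0,2L+1])$ with
\[
F(x)=y(x,t_j),\qquad F(x+L+1)=z(x,t_j)\qquad\text{for }x\in I .
\]
Choose $\alpha\in C_c^\infty(0,1)$ with $\int\alpha^2=L+1$. The function $\bar y(x,t)=F(x+\int_0^t\alpha^2)$ solves $\bar y_t=N_{\bar c}(\bar y)$ with $\bar c=(0,0,0,\alpha^2)$, and it joins $y(t_j)$ to $z(t_j)$. On $[t_j,t_j+\tau]$ we take
\[
a-a^*=b-b^*=\tau^{-1/2}\alpha\big((t-t_j)/\tau\big).
\]
Then $c=\bar c+O(\tau^{1/2})$ in \eqref{3-2}. For small $\tau$, Lemma \ref{lem3.1} with $n=2$ continues the trajectory to $t_j+\tau<t_{j+1}$, with $\|y(t_j+\tau)-z(t_j)\|_2\le\rho_j$. By \eqref{2-5}, on this time interval
\[
\|\tilde y-z\|_{C(\Omega)}\le C_j\tau^{-1/2},
\]
where $C_j$ does not depend on $\tau$. Since $p<2$, we can also require that $C_j^p\tau^{1-p/2}\le\eta^p(t_{j+1}-t_j)$.

On $[t_j+\tau,t_{j+1}]$ we apply (B) with the inputs $a^*,b^*$. There \eqref{2-5} gives $\|\tilde y-z\|_{C(\Omega)}\le C\eta$. Altogether $\|\tilde y-z\|_{L^p(0,T;H)}\le C\eta$, with $C$ independent of $\eta$.

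(2) Since $\|u\|_{C^1(\Omega)}\le C\|y\|_H$, we have $U^i\to U$ in $L^1(0,T;C(\Omega))$. The linear terms of the equation converge, so we only need to treat $U^iy^i$. For this we bound the local mass of $y^i$.

Multiply the equation by $y^i/\sqrt{(y^i)^2+\lambda^2}$ and let $\lambda\to0$. In $(0,L)\times(0,T)$ we obtain
\begin{equation}\label{7-1}
|y^i|_t+(U^i|y^i|)_x\le\epsilon|y^i|_{xx}+|k|\,|u^i_x| .
\end{equation}
Let $[x_0-3r,x_0+3r]\subset(0,L)$ and $I_0=(x_0-r,x_0+r)$. Let $\tau>0$ be so small that the integral of $\|U^i\|_{L^\infty}$ over any time interval of length $\tau$ is at most $r$, for all $i$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,2r]$ and to $0$ on $[3r,\infty)$. For $t'\le t\le t'+\tau$ put
\[
\varphi(x,t)=\chi\Big(|x-x_0|+\int_{t'}^t\|U^i\|_{L^\infty}\Big).
\]
Then $\varphi=1$ on $I_0$, $|\varphi_{xx}|\le C$ and $\varphi_t+U^i\varphi_x\le0$. Testing \eqref{7-1} with $\varphi$ gives
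\[
\int_{I_0}|y^i(t)|\,dx\le\int_\Omega|y^i(t')|\,dx+C\int_0^T\|y^i\|_H\,dt .
\]
We average over $t'\in(t-\tau,t)$. It follows that the $y^i$, and hence also $y$, are bounded in $L^\infty(\tau,T;L^1(I_0))$.

Now write $U^iy^i-Uy=(U^i-U)y^i+U(y^i-y)$. The first term tends to zero in $L^1(I_0\times(\tau,T))$ by the bound just proved. So does the second, by dominated convergence, because $\|y^i(t)-y(t)\|_{L^1(I_0)}$ is bounded and tends to zero in measure. Since $x_0$ is arbitrary and $\tau$ is arbitrarily small, the proof is complete.
\end{proof}

We finish with the consequence for the cost functional \eqref{2-2}. The infimum is taken over the pairs $(y,\omega)$ in which $y$ is a weak solution of \eqref{2-1}.

\begin{corollary}\label{cor7.1}
Let $\epsilon\ge0$, $k\in\R$ and $y_0\in C^\infty(\Omega)$, and put $J_*=\lim_{\delta\to0}\inf J_\delta$.

(1) Let $S=L^\infty(I\times(0,T))$. If $z_d$ is continuous on $I\times[0,T]$, $z_d(0)=y_0|_I$ and $2z_d^2+k$ has no zero, then $J_*=0$.

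(2) Let $S=L^p(0,T;H)$ with $1\le p<2$. Then $J_*=0$ for every $z_d\in S$.

(3) Let $S=L^2(0,T;H)$ and $z_d\in S$. Then $J_*>0$ unless $z_d$ solves \eqref{1-1} in $(0,L)\times(0,T)$. For example, $J_*>0$ when $z_d(x,t)=t$.
\end{corollary}

\begin{proof}
Exchanging the infimum over $\delta$ with the infimum over $(y,\omega)$, we get $J_*=\frac12\inf\|y-z_d\|_S^2$. The claims now follow from Theorems \ref{thm5.1} and \ref{thm7.1}.
\end{proof}

\end{document}
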